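# Mean-Variance Investment and Risk Control with One Feedback Rule for All Initial Wealths – A Sharp Bound and a Critical Horizon under Diffusion Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-variance (MV) problem of Shen and Zou (2021), the insurer's time-consistent strategy gains $K/(2\theta)$ over the risk-free position from every initial wealth. Here $\theta$ is the risk aversion and $K$ is the horizon times the squared market price of risk. We ask for the largest gain that a single feedback rule, depending on time and wealth and Lipschitz in wealth, can guarantee over all initial wealths. When the risk process has no jumps, the answer is
$$(1+o(1))\,\frac{K^2}{2\theta\,(\log\log K)^2}\qquad\text{as }K\to\infty,$$
and it is exactly $K/(2\theta)$ below a positive and finite critical value of $K$. Both results also hold for portfolio selection in a Black–Scholes market.

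## 1 Introduction

An insurer with MV preferences has two standard strategies to choose from. The precommitment strategy of Li and Ng (2000) and Zhou and Li (2000) gains $(e^K-1)/(2\theta)$ over the risk-free position, but its feedback rule is tuned to the initial wealth. The equilibrium strategy of Basak and Chabakauri (2010) and Björk and Murgoci (2010) gains only $K/(2\theta)$, but one rule serves every initial wealth.

Yang (2020) and Shen and Zou (2021) reach the second strategy through a forward auxiliary process. Shen and Zou work with feedback rules in time and wealth, and they regard their rule $u^*$ as time-consistent because it does not involve the initial state. They also present $u^*$ as an optimum, which is a stronger property than being an equilibrium. This needs a qualification. When the auxiliary process starts at the initial wealth, their modified objective equals the MV objective, and their own Section 4.2 shows that precommitment then does better. A natural question remains: is $u^*$ the best rule among those that must serve all initial wealths, and if not, how far can it be improved?

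The closest earlier works do not answer this question. Zhang (2023) constructs a deterministic control problem whose unique equilibrium is Pareto dominated. Bäuerle and Jaśkiewicz (2023) apply one rule to a population of initial wealths in discrete time, but they evaluate the pooled mean and variance, whereas we evaluate each initial wealth separately. The dynamically optimal strategy of Pedersen and Peskir (2017) for our criterion is free of the initial state, but it invests deterministic amounts and so cannot beat $u^*$. To our knowledge, the only available bounds on the best guaranteed gain are $K/(2\theta)$ and $(e^K-1)/(2\theta)$.

Our results concern Lipschitz feedback rules in the model without jumps, and can be summarized as follows.

- We prove that no rule guarantees more than $(1+o(1))K^2/(2\theta(\log\log K)^2)$. The bound does not depend on the Lipschitz constant. Thus the exponential gain of precommitment cannot be obtained uniformly in the initial wealth.
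- We construct smooth rules, periodic in wealth, that attain this bound with its constant. They beat $u^*$ by an unbounded factor at every initial wealth. At the cost of a constant factor, the rule can also be made independent of the initial time.
- We prove that $u^*$ gives exactly the best guarantee below a critical horizon $K_c\in[10^{-4},\infty)$, and fails to do so above it.

Section 2 sets up the model and the problem. Section 3 states the main results, and Section 4 compares them with the two standard strategies. Section 5 concludes. The three longer proofs are in Appendix A.

## 2 The Framework

### 2.1 The Market Model

We use the diffusion case of the model in Shen and Zou (2021). The insurer invests an amount $\pi$ in a risky asset and underwrites $L$ units of liabilities. Her wealth follows
$$dX=(rX+\bar\mu\pi+\bar pL)\,dt+(\sigma\pi-\rho\beta L)\,dW_1-\beta\sqrt{1-\rho^2}\,L\,dW_2$$
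on $[0,T]$. The coefficients are constant, $\sigma,\beta>0$, $|\rho|<1$, and $W_1,W_2$ are independent Brownian motions. The objective is $J=\mathbb E[X(T)]-\frac\theta2\mathbb V[X(T)]$ with $\theta>0$. The market price of risk is
$$\vartheta=\Big(\frac{\bar\mu}{\sigma},\ -\frac{\bar p+\rho\beta\bar\mu/\sigma}{\beta\sqrt{1-\rho^2}}\Big),$$
and we assume $\kappa:=|\vartheta|^2>0$.

Multiply wealth by $\theta e^{r(T-t)}$, multiply time by $\kappa$, and take the vector of Brownian exposures as the control. These changes are invertible, and the model becomes
$$dX_t=u(t,X_t)\cdot(\mathbf e\,dt+dW_t),\qquad 0\le t\le K:=\kappa T, \tag{2.1}$$
where $\mathbf e=\vartheta/|\vartheta|$. The strategy of Shen and Zou becomes $u^*\equiv\mathbf e$.

We study (2.1) for a Brownian motion $W$ of any fixed dimension $d\ge1$ and a unit vector $\mathbf e\in\mathbb R^d$. The insurer has $d=2$, and a Black–Scholes investor with one stock has $d=1$.

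**Definition 2.1.** A *rule* is a Borel map $u:[0,K]\times\mathbb R\to\mathbb R^d$ such that $u(\cdot,0)$ is bounded and $u(t,\cdot)$ is Lipschitz uniformly in $t$.

### 2.2 The Problem

Let $X_{t,t'}(x)$ be the solution of (2.1) at time $t'$, started from $x$ at time $t$. The excess mean and the variance of a rule are
$$G(x)=\mathbb E[X_{0,K}(x)]-x,\qquad V(x)=\mathbb V[X_{0,K}(x)].$$

**Problem 2.2.** Determine the best guaranteed gain
$$\Gamma(K)=\sup_{u}\ \inf_{x\in\mathbb R}\ \Big(G(x)-\tfrac12V(x)\Big).$$

In the original units, $\sup_u\inf_x\,[J(0,x;u)-xe^{rT}]=\Gamma(\kappa T)/\theta$. The rule $u^*$ has $G=V=K$, so $\Gamma(K)\ge K/2$.

Define $\mathbb Q$ by $d\mathbb Q/d\mathbb P=\exp(-\mathbf e\cdot W_K-K/2)$. Under $\mathbb Q$, the process $B_t=W_t+\mathbf et$ is a Brownian motion and wealth is a martingale. Hence $G(x)=-\mathrm{Cov}(d\mathbb Q/d\mathbb P,X_{0,K}(x))$, and $G^2\le(e^K-1)V$. In particular,
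$$G(x)\ge\tfrac12V(x)\quad\Longrightarrow\quad V(x)\le4(e^K-1)\ \text{ and }\ 0\le G(x)\le 2(e^K-1). \tag{2.2}$$

### 2.3 An Auxiliary Martingale

Björk and Murgoci (2010) use the conditional mean of terminal wealth as an auxiliary function. We use it as the state variable.

An SDE with Lipschitz coefficients has a version that is jointly continuous in $(t,t',x)$ and forms a flow of homeomorphisms (Kunita, 1990, Section 4.5). On the line these homeomorphisms are increasing. Therefore $g(t,x):=\mathbb E[X_{t,K}(x)]$ is continuous and strictly increasing in $x$, and it is onto $\mathbb R$ by monotone convergence. Let $h(t,\cdot)$ be its inverse and put
$$M_{t,t'}(m)=g\big(t',X_{t,t'}(h(t,m))\big).$$
Then $M$ is also a continuous, order-preserving flow. The map $M_{t,t'}$ depends only on the increments of $W$ over $[t,t']$, and each trajectory is a $\mathbb P$-martingale.

For $m=g(0,x)$, the variable $M_{0,K}(m)=X_{0,K}(x)$ has $\mathbb P$-mean $m$ and $\mathbb Q$-mean $x$. Thus
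$$G(x)=\mathbb E^{\mathbb Q}\big[m-M_{0,K}(m)\big],\qquad V(x)=\mathbb E\big[(M_{0,K}(m)-m)^2\big]. \tag{2.3}$$
We call the first expectation the *descent* of $M$. Conversely, we may design $M$ first and recover a rule from it.

**Lemma 2.3.** *Let $a:[0,K]\times\mathbb R\to[0,\infty)$ be periodic in $m$. Suppose $[0,K]$ splits into finitely many intervals, on each of which $a$ is smooth up to the endpoints. Then the flow of $dM_t=a(t,M_t)\,\mathbf e\cdot dW_t$ is the auxiliary martingale of a rule $u$. This rule is smooth and periodic in wealth, and $u(t,\cdot)$ depends only on the restriction of $a$ to $[t,K]$.*

*Proof.* Put $h(t,m)=\mathbb E^{\mathbb Q}[M_{t,K}(m)]$. The coefficients are smooth with bounded derivatives, so $h$ is continuous, is smooth on each piece, and solves the backward equation $h_t+\frac12a^2h_{mm}-ah_m=0$ there. Since $\partial_mM_{t,K}$ is a stochastic exponential, $h_m>0$. Since $h-m$ is periodic, $h_m$ is bounded away from zero.

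Let $g(t,\cdot)$ be the inverse of $h(t,\cdot)$ and set $u(t,x)=(ah_m)(t,g(t,x))\,\mathbf e$. By Itô's formula, $X_t=h(t,M_t)$ satisfies $dX_t=u(t,X_t)\cdot dB_t$, which is (2.1). Finally, $X_K=M_K$, so $M$ is the conditional $\mathbb P$-mean of $X_K$. ∎

## 3 Main Results

All results in this section concern model (2.1) and the rules of Definition 2.1. For large $K$ we write
$$A(K)=\frac{K}{\log\log K}.$$
Every $o(1)$ refers to $K\to\infty$ and is uniform in the rule and the starting point.

### 3.1 Long Horizons

**Theorem 3.1.** *As $K\to\infty$,*
$$\Gamma(K)=(1+o(1))\,\frac{K^2}{2(\log\log K)^2}.$$

The theorem follows from a bound and a matching example, which are proved in Appendices A.1 and A.2.

**Proposition 3.2.** *If a rule satisfies $V(x)\le v$ for all $x$, then $G(x)\le(1+o(1))A(K)\sqrt v$ for all $x$.*

**Proposition 3.3.** *For every large $K$ there is a smooth $a\ge0$, periodic in $m$ with an integer period, such that the flow in Lemma 2.3 satisfies*
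$$\mathbb E^{\mathbb Q}[m-M_{0,K}(m)]\ge\big(\tfrac12-o(1)\big)A(K),\qquad \mathbb E\big[(M_{t,K}(m)-m)^2\big]\le\tfrac14+o(1)$$
*for all $m\in\mathbb R$ and $t\in[0,K]$.*

*Proof of Theorem 3.1.* Take a rule with $\inf(G-V/2)\ge0$. By (2.2), $v=\sup V$ is finite. Along a sequence with $V(x_n)\to v$, Proposition 3.2 gives
$$\inf_x\big(G-\tfrac12V\big)\le(1+o(1))A\sqrt v-\tfrac12v\le(1+o(1))\tfrac12A^2 .$$

For the converse, replace $a(t,m)$ in Proposition 3.3 by $\ell a(t,m/\ell)$. This multiplies descents by $\ell$ and variances by $\ell^2$. With $\ell=2A$, Lemma 2.3 and (2.3) give a rule with $G\ge(1-o(1))A^2$ and $V\le(1+o(1))A^2$ everywhere. ∎

The same scaling determines the efficient frontier.

**Corollary 3.4.** *Among rules with $V(x)\le v$ for all $x$, the supremum of $\inf_xG(x)$ is $(1+o(1))A(K)\sqrt v$.*

The rule in Theorem 3.1 is designed for a given horizon. The next result removes this dependence, so the rule involves neither the initial time nor the initial wealth.

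**Corollary 3.5.** *Place the terminal date at $0$. There is one map $u:(-\infty,0]\times\mathbb R\to\mathbb R^d$ whose restriction to each $[-K,0]$ is a rule, and which gains at least $A(K)^2/100$ from $(-K,x)$ for all sufficiently large $K$ and all $x$.*

*Proof.* Write $A_j=A(2^j)$ and fix a large $j_0$. Put $a=1$ on $[-2^{j_0},0]$. For $j\ge j_0$, use on $[-2^{j+1},-2^j)$ the coefficient of Proposition 3.3 for horizon $2^j$, scaled by the integer $\lceil A_j/2\rceil$. Any finitely many of these pieces have a common period, so Lemma 2.3 defines one map $u$ for all $K$.

By the Markov property, uniform bounds on descents and variances add over consecutive blocks. The descent over part of a block is nonnegative, because $a\ge0$. For $K\in[2^n,2^{n+1}]$ we obtain
$$G\ge\big(\tfrac14-o(1)\big)\sum_{j_0\le j<n}A_j^2=\big(\tfrac1{12}-o(1)\big)A_n^2,$$
$$V\le2^{j_0}+\big(\tfrac1{16}+o(1)\big)\sum_{j_0\le j\le n}A_j^2=\big(\tfrac1{12}+o(1)\big)A_n^2 .$$
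Since $A_n\ge A(K)/2$, the gain is at least $(1/96-o(1))A(K)^2$. ∎

### 3.2 The Critical Horizon

**Theorem 3.6.** *There is $K_c\in[10^{-4},\infty)$, depending at most on $d$, such that $\Gamma(K)=K/2$ for $K<K_c$ and $\Gamma(K)>K/2$ for $K>K_c$.*

*Proof.* Extending a rule from $[0,K]$ to $[0,K']$ by $u=\mathbf e$ adds $K'-K$ to both $G$ and $V$. Hence $\Gamma(K)-K/2$ is nondecreasing. It is nonnegative, and it is positive for large $K$ by Theorem 3.1. Appendix A.3 shows that it vanishes for $K\le10^{-4}$. ∎

### 3.3 Economic Discussions

We give an informal account of the iterated logarithm; the proofs do not rely on it. By (2.3), a good rule makes expected terminal wealth stay in place under $\mathbb P$ and fall far under $\mathbb Q$. The insurer accepts large losses in scenarios that are unlikely but highly priced.

Our construction places a trap at each integer. Under $\mathbb P$, the process settles in one of the two neighboring traps, at a variance cost of at most about $1/4$. A trap that holds for a time $S$ under $\mathbb P$ is left after a time of about $2\log S$ under $\mathbb Q$. This is the tradeoff between false alarms and delay in quickest detection (Shiryaev, 1963; Lorden, 1971), and our traps imitate the Shiryaev–Roberts statistic.

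If every trap were active throughout, the descent would be of order $K/\log K$. We activate the traps only inside a few travelling windows, which carry the $\mathbb Q$-trajectories with them. Travelling potentials are familiar from Brownian motors (Reimann, 2002). Each trap is then active for a time of roughly $\log K$ and is crossed in time $2\log\log K$. Proposition 3.2 shows that no other arrangement does better to leading order.

## 4 Comparison Analysis

### 4.1 Comparison with the Time-Consistent Strategy

A deterministic strategy gains $\int_0^K(u\cdot\mathbf e-\frac12|u|^2)\,dt$, so $u^*$ is optimal among deterministic strategies. For $K<K_c$, Theorem 3.6 extends this optimality to all rules, in the maximin sense. For large $K$, the best guarantee exceeds that of $u^*$ by the factor $(1+o(1))K/(\log\log K)^2$. We do not claim that the improving rules are equilibria.

The improvement also applies to the full model of Shen and Zou with jumps, provided $\bar\mu\ne0$. Setting $L=0$ gives (2.1) with $d=1$ and $K=\bar\mu^2T/\sigma^2$. This guarantees a gain of order $T^2/(\log\log T)^2$, while their gain is linear in $T$. Our upper bounds use continuity of paths and are not claimed for jump risk.

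### 4.2 Comparison with the Precommitment Strategy

The precommitment rule for initial wealth $x_0$ is $u(t,x)=(x_0+e^K-x)\,\mathbf e$. Started from $x$, it gives
$$G(x)-\tfrac12V(x)=\tfrac12(e^K-1)-\tfrac12e^{-K}(1-e^{-K})(x-x_0)^2 .$$
Its guarantee is $-\infty$, although it is nearly optimal on any fixed bounded set of initial wealths when $K$ is large. Theorem 3.1 therefore needs the whole range of initial wealths to be unbounded. It also needs the rule to depend on time and wealth alone, since a further state variable could store the initial wealth.

## 5 Conclusions

Under diffusion risk, we have found the best MV gain that one Lipschitz feedback rule can guarantee, exactly for short horizons and to leading order for long ones. The strategy of Shen and Zou gives the best guarantee below a critical horizon. For long horizons the best guarantee is asymptotic to $K^2/(2\theta(\log\log K)^2)$. We have not determined $K_c$, and the constant $10^{-4}$ is not optimized. The sharp rate under jump risk remains open.

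## Appendix A. Proofs

### A.1 Proof of Proposition 3.2

We may assume $v>0$, since $G^2\le(e^K-1)V$. Fix $\varepsilon\in(0,1/4)$. Constants $C$, and the meaning of "large $K$", depend only on $\varepsilon$. Set
$$\ell=2(1+\varepsilon)\sqrt v,\qquad s=2(1-\varepsilon)\log\log K,\qquad N=e^{(1+\varepsilon)s/2}=(\log K)^{1-\varepsilon^2}.$$
Fix $m\in\mathbb R$ and define levels $m_i=m-i\ell$ for $i\ge0$. For $t\in[0,K]$ let
$$T_i(t)=\inf\{t'\in[t,K]:M_{t,t'}(m_i)=m_{i+1}\},\qquad F_i(t)=\{T_i(t)\le t+s\},$$
with $\inf\emptyset=\infty$.

**Step 1: each cell can be crossed quickly at only a few times.** Start a trajectory at time $0$ from the midpoint of the cell $(m_{i+1},m_i)$. By (2.3) and Doob's inequality, it leaves the cell with probability at most $4v/\ell^2=(1+\varepsilon)^{-2}$. If it stays inside, order preservation prevents every trajectory started from $m_i$, at any time, from reaching $m_{i+1}$. Hence
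$$\mathbb P\big(T_i(t)=\infty\text{ for all }t\big)\ge c_0:=1-(1+\varepsilon)^{-2}. \tag{A.1}$$

Put $\nu=1+1/\varepsilon$. Suppose an event $F$ depends on the increments of $W$ over an interval of length at most $s$. Hölder's inequality with exponents $\nu$ and $1+\varepsilon$, applied to the Girsanov density of that interval, gives
$$\mathbb P(F)\ge\mathbb Q(F)^\nu/N\qquad\text{and}\qquad\mathbb Q(F)\ge\mathbb P(F)^\nu/N. \tag{A.2}$$
Together with (A.1), this yields
$$\mathbb Q(F_i(t)^c)\ge c_0^\nu/N\qquad\text{for all }i,t. \tag{A.3}$$

Let $\eta=(1-e^{-\varepsilon})/e$, and call $t$ *$i$-fast* if $\mathbb Q(F_i(t))>\eta$. If $t_1,\dots,t_n$ are $i$-fast and pairwise at least $s$ apart, the events $F_i(t_j)$ are independent. Then (A.1) and (A.2) give $(1-\eta^\nu/N)^n\ge c_0$, so $n\le CN$. Taking a maximal such family, we see that the $i$-fast times are covered by at most $CN$ intervals of length $2s$.

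**Step 2: a family of submartingales.** Let $\tau_i$ be the hitting time of $m_i$ by $M_{0,\cdot}(m)$, with $\tau_i=\infty$ if the level is not reached by time $K$. By the strong Markov property, $(\tau_i)$ is a Markov chain under $\mathbb Q$. Given $\tau_i=t\le K$, the variable $\tau_{i+1}$ has the law of $T_i(t)$. Define
$$Z_i=(1-\varepsilon)i-\tau_i/s\in[-\infty,\infty).$$
We always have $Z_{i+1}\le Z_i+1-\varepsilon$. If $\tau_{i+1}>\tau_i+s$, then $Z_{i+1}\le Z_i-\varepsilon$.

For $k\in\mathbb Z$ let $f_k(z)=(1-e^{z-k})_+$, which is nonincreasing. We claim that there are deterministic numbers $b_{ik}\ge0$ with
$$\mathbb E^{\mathbb Q}[f_k(Z_{i+1})\mid\tau_0,\dots,\tau_i]\ge e^{-b_{ik}}f_k(Z_i),\qquad\sum_{k\in\mathbb Z}b_{ik}\le CN\log N. \tag{A.4}$$
The first inequality is trivial if $\tau_i=\infty$ or $Z_i\ge k$. Otherwise put $y=k-Z_i>0$ and consider three cases.

- If $\tau_i$ is not $i$-fast, the conditional mean of $e^{Z_{i+1}-Z_i}$ is at most $\eta e+e^{-\varepsilon}=1$. So the conditional mean of $f_k(Z_{i+1})$ is at least $f_k(Z_i)$.
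- If $\tau_i$ is $i$-fast and $y<2$, that conditional mean is at least $(c_0^\nu/N)f_k(Z_i)$, by (A.3).
- If $\tau_i$ is $i$-fast and $y\ge2$, then $f_k(Z_{i+1})\ge1-e^{1-y}\ge\exp(-2e^{1-y})f_k(Z_i)$.

Hence the first inequality in (A.4) holds with
$$b_{ik}=C\log N\cdot\sup\big\{e^{-|k-z|}:\ z=(1-\varepsilon)i-t/s,\ t\text{ is }i\text{-fast}\big\},$$
where $\sup\emptyset=0$. By Step 1, the points $z$ lie in at most $CN$ intervals of length $2$. Summing over $k$ gives the second inequality.

**Step 3: rapid descent is unlikely.** Let $n\ge n_0:=K/((1-2\varepsilon)s)$ be an integer. Put $b_k=\sum_{i<n}b_{ik}$ and $\iota_k=\min\{i:Z_i\ge k\}$. By (A.4),
$$f_k(Z_i)\exp\Big(\sum_{j<i}b_{jk}\Big),\qquad 0\le i\le n,$$
is a bounded $\mathbb Q$-submartingale.

Let $k\ge2$. On $\{\iota_{k-2}\le n\}$ we have $Z_{\iota_{k-2}}<k-1$, so the submartingale is at least $1/2$ at index $\iota_{k-2}$. At index $\iota_k\wedge n$ it is at most $e^{b_k}\mathbf 1_{\{\iota_k>n\}}$. Optional stopping gives
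$$\mathbb Q(\iota_k\le n)\le\big(1-\tfrac12e^{-b_k}\big)\,\mathbb Q(\iota_{k-2}\le n).$$

If $\tau_n\le K$, then $Z_n\ge\varepsilon n$. Let $n'=\lfloor\varepsilon n/2\rfloor$, which is at least $\varepsilon n/3$ for large $K$. Since $\sum_kb_k\le CnN\log N$, Jensen's inequality gives
$$\mathbb Q(\tau_n\le K)\le\mathbb Q(\iota_{2n'}\le n)\le\exp\Big(-\frac12\sum_{j=1}^{n'}e^{-b_{2j}}\Big)\le\exp\Big(-\frac{\varepsilon n}{6}\,e^{-CN\log N}\Big).$$
Because $N\log N=o(\log K)$, the last expression is at most $e^{-n/\sqrt K}$ for large $K$.

**Step 4: conclusion.** For large $K$ we have $\sum_{n\ge n_0}e^{-n/\sqrt K}\le1$. So the number $\mathcal N=\#\{n\ge1:\tau_n\le K\}$ has $\mathbb Q$-mean at most $n_0+1$. Since $m-M_{0,K}(m)\le\ell(\mathcal N+1)$, formula (2.3) yields
$$G\le\ell(n_0+2)=\Big(\frac{1+\varepsilon}{(1-\varepsilon)(1-2\varepsilon)}\,A(K)+4(1+\varepsilon)\Big)\sqrt v .$$
As $\varepsilon$ is arbitrary, the proposition follows. ∎

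### A.2 Proof of Proposition 3.3

Fix $\delta\in(0,1/10)$ and let $K$ be large. Constants $C$ depend only on $\delta$.

**Step 1: the construction.** Set
$$\Pi=(1+\delta)\log\log K,\qquad \Lambda=\Pi\lceil\delta K/\Pi\rceil\in[\delta K,2\delta K],\qquad c=\tfrac12-\delta .$$
Choose a smooth $\Pi$-periodic function $\varphi$ with $\varphi'\le1$ everywhere and $\varphi(y)=y$ on $[0,\Pi-1]$. Define
$$H(y)=\int_0^ye^{-\varphi}\Big/\int_0^\Pi e^{-\varphi}.$$
Then $H$ is increasing and $H(y+\Pi)=H(y)+1$. Consequently,
$$\big|H(y)-H(y')-(y-y')/\Pi\big|\le1\qquad\text{for all }y,y'. \tag{A.5}$$

Define $w>0$ by $\int_0^w(e^{2\delta z}-1)\,dz=\Lambda$, so that $w\le C\log K$. Choose a smooth $\Lambda$-periodic function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,w]$ and to $0$ on $[w+1,\Lambda-1]$. Define $a$ by
$$a(t,H(y))=H'(y)\,\chi(y+ct).$$
It is smooth and nonnegative, and has the integer period $\Lambda/\Pi$ in $m$. Write $Y_t=H^{-1}(M_t)$, $\zeta_t=Y_t+ct$ and $\chi_t=\chi(\zeta_t)$. Since $H''/H'=-\varphi'$, Itô's formula gives
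$$d\zeta_t=\chi_t\,\mathbf e\cdot dB_t+\Big(c-\chi_t+\tfrac12\chi_t^2\varphi'(Y_t)\Big)dt. \tag{A.6}$$

**Step 2: the descent.** Let $F$ be a primitive of the $\Lambda$-periodic function equal to $e^{2\delta z}-1$ on $(0,w]$ and to $0$ on $(w,\Lambda]$. Then $F$ is nondecreasing and $F(z+\Lambda)=F(z)+\Lambda$. Hence $z'-z\le F(z')-F(z)+\Lambda$ for all $z,z'$.

Apply the Itô–Tanaka formula to $F(\zeta_t)$ under $\mathbb Q$. The singular part of $F''$ is nonpositive. On $(0,w]$ modulo $\Lambda$ we have $\chi=1$, and the drift in (A.6) is at most $-\delta$. There the $dt$-coefficient of $F(\zeta_t)$ is at most
$$-\delta(e^{2\delta z}-1)+\delta e^{2\delta z}=\delta .$$
Elsewhere it is zero. Since $F'$ is bounded, $\mathbb E^{\mathbb Q}[F(\zeta_K)-F(\zeta_0)]\le\delta K$, and so $\mathbb E^{\mathbb Q}[\zeta_K-\zeta_0]\le3\delta K$. By (A.5),
$$\mathbb E^{\mathbb Q}[M_0-M_K]\ge\frac{(c-3\delta)K}{\Pi}-1=\frac{1/2-4\delta}{1+\delta}\,A(K)-1. \tag{A.7}$$

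**Step 3: the variance.** Start from any $(t_0,m)$, and let $v=\mathbb E[(M_K-m)^2]$, which is finite. The function $\bar a=H'\circ H^{-1}$ is $1$-periodic, and for $\Pi\ge3$,
$$I:=\int_0^1\bar a^{-2}=\int_0^\Pi e^{\varphi}\int_0^\Pi e^{-\varphi}\ge e^{\Pi-2}=e^{-2}(\log K)^{1+\delta}.$$

Let $\psi$ be a $1$-periodic solution of $\psi''=2\bar a^{-2}/I-2$; one exists because the right side has mean zero. We have $\psi''\ge-2$, and every point lies within $1/2$ of a maximum point of $\psi$. Therefore $\max\psi-\min\psi\le1/4$.

Under $\mathbb P$, the drift of $(M_t-m)^2+\psi(M_t)$ is $a^2(1+\psi''/2)=\chi_t^2/I$. Hence
$$v\le\frac14+\frac1I\,\mathbb E\int_{t_0}^K\chi_t^2\,dt. \tag{A.8}$$

Let $R=\sup_t|M_t-m|$. By (A.5), $|Y_t-Y_{t_0}|\le\Pi(R+1)$. So $\chi_t\ne0$ forces $Y_{t_0}+ct$ to lie within $1+\Pi(R+1)$ of $[0,w]+\Lambda\mathbb Z$. The range of $t\mapsto Y_{t_0}+ct$ is covered by at most $1/\delta$ intervals of length $\Lambda$. Thus, pathwise,
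$$\int_{t_0}^K\chi_t^2\,dt\le\frac{w+2+2\Pi(R+1)}{c\,\delta}\le C(1+R)\log K .$$
Doob's inequality gives $\mathbb E R\le2\sqrt v\le1+v$. So (A.8) becomes $v\le\frac14+C(\log K)^{-\delta}(2+v)$, and $v\le\frac14+\delta$ for large $K$.

Letting $\delta$ tend to zero sufficiently slowly with $K$, in this bound and in (A.7), proves the proposition. ∎

### A.3 Proof That $\Gamma(K)=K/2$ for $K\le10^{-4}$

Suppose that a rule $u$ satisfies $G-V/2\ge K/2+3\varepsilon$ for all $x$ and some $\varepsilon>0$. We derive a contradiction by averaging over the starting point.

**Step 1: reduction to a smooth periodic rule.** In this step, constants may depend on $u$ but not on $x$ or on the parameter $R$ below. By (2.2), $\mathbb E[(X_K-x)^2]\le C$. The drift of $e^{2t}(X_t-x)^2$ is at least $\frac12|u(t,X_t)|^2$. Hence $\sup_t\mathbb E[(X_t-x)^2]\le C$ and $\mathbb E\int_0^K|u(t,X_t)|^2dt\le C$. The Lipschitz property then gives
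$$\sup_x\int_0^K|u(t,x)|^2\,dt\le C .$$

Let $u_R$ be the $(R+1)$-periodic rule that equals $u$ on $[0,R]$ and is affine in $x$ on $[R,R+1]$. For each $x$ and $R$, both $|u(t,y)|$ and $|u_R(t,y)|$ are at most $k(t)(1+|y-x|)$, for some $k$ with $\int_0^Kk^2\le C$. The Burkholder–Davis–Gundy and Gronwall inequalities give $\mathbb E\sup_t|X_t-x|^4\le C$ for both rules.

For $x\in[\sqrt R,R-\sqrt R]$, the two wealth processes therefore agree outside an event of probability at most $C/R^2$. So for large $R$, the rule $u_R$ has gain at least $K/2+2\varepsilon$ on this interval. It also has $|G|+V\le C$ everywhere.

Approximate $u_R$ by a smooth periodic rule in the norm $(\int_0^K\sup_x|\cdot|^2dt)^{1/2}$. Then add a small constant exposure to an extra independent Brownian motion, extending $\mathbf e$ by a zero coordinate. By the standard stability estimate for SDEs, these operations change $G$ and $V$ uniformly by as little as we wish. The new rule is smooth, periodic and nowhere zero, and its gain is at least $K/2+\varepsilon$ on $[\sqrt R,R-\sqrt R]$.

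For this rule $|g(0,x)-x|\le C$. Hence, in the variable $m=g(0,x)$, the rest of a period has length $O(\sqrt R)$ out of $R+1$. For large $R$, the gain averaged over $m$ exceeds $K/2$.

**Step 2: the averaged gain.** The auxiliary martingale of the new rule solves $dM=a(t,M)\cdot dW$, where $a(t,g(t,x))=g_x(t,x)u(t,x)$ is smooth, periodic and nowhere zero. Write $a_1=a\cdot\mathbf e$.

Start $M$ uniformly on the circle of length $R+1$. Let $p$ and $q$ be its densities under $\mathbb P$ and $\mathbb Q$, relative to the uniform probability measure. They are smooth and positive, and
$$\partial_tp=\tfrac12(|a|^2p)'',\qquad \partial_tq=\tfrac12(|a|^2q)''+(a_1q)',\qquad p(0,\cdot)=q(0,\cdot)=1 .$$
We write $\int$ for the average over the circle, $\|\cdot\|$ for the associated $L^2$ norm, and $\iint=\int_0^Kdt\int$. Set
$$\Delta=q-p,\qquad \xi=q/p,\qquad\mathcal E=\iint|a-\mathbf e|^2p,\qquad\mathcal B^2=\iint|a|^2\Delta^2 .$$
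By (2.3) and $\int\Delta=0$, the averaged gain minus $K/2$ equals
$$\iint\big(a_1q-\tfrac12|a|^2p-\tfrac12p\big)=\iint(a_1-1)\Delta-\tfrac12\mathcal E. \tag{A.9}$$
We show that this is nonpositive.

**Step 3: two energy estimates.** Both are $H^{-1}$ estimates of the kind used in the duality lemma of Pierre and Schmitt (1997). Let $P$ be the mean-zero primitive of $p-1$. Then
$$\frac{d}{dt}\|P\|^2=-\int(p-1)(|a|^2p-1),$$
and $P(0,\cdot)=0$, so $\iint(p-1)(|a|^2p-1)\le0$. The identity
$$|ap-\mathbf e|^2=(p-1)(|a|^2p-1)+|a-\mathbf e|^2p$$
now gives
$$\iint|ap-\mathbf e|^2\le\mathcal E. \tag{A.10}$$

Let $D$ be the mean-zero primitive of $\Delta$, and put $f(t)=\|a_1q-1\|$. Then
$$\frac d{dt}\|D\|^2+\int|a|^2\Delta^2=2\int D\,(a_1q-1)\le2f\,\|D\| .$$
It follows that $\|D(t)\|\le\int_0^tf$, and hence $\mathcal B^2\le(\int_0^Kf)^2\le K\int_0^Kf^2$. Since $a_1q-1=a_1\Delta+(a_1p-1)$, estimate (A.10) gives $\mathcal B\le\sqrt K(\mathcal B+\sqrt{\mathcal E})$. For $K\le10^{-4}$ this means
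$$\mathcal B\le\sqrt{\mathcal E}/99. \tag{A.11}$$

**Step 4: the region where $a$ is small.** Split space-time into
$$S_0=\{|a|\ge\tfrac12,\ |a|p\ge\tfrac12\},\qquad S_1=\{|a|\ge\tfrac12,\ |a|p<\tfrac12\},\qquad S_2=\{|a|<\tfrac12\}.$$
On $S_0$ we have $|a|^2p\ge\frac14$. On $S_1$ we have $p<1$ and $|ap-\mathbf e|>\frac12$. On $S_2$ we have $|a-\mathbf e|>\frac12$. With (A.10), these give
$$\iint_{S_0}\frac{\Delta^2}{p}\le4\mathcal B^2,\qquad\iint_{S_1}p\le\iint_{S_1}1\le4\mathcal E,\qquad\iint_{S_2}p\le4\mathcal E. \tag{A.12}$$
In particular, $\iint(1-\xi)_+^2\,p\le4\mathcal B^2+8\mathcal E\le\frac{49}6\mathcal E$.

For $\Phi(\xi)=(1-\xi)_+^4$, integration by parts gives
$$\frac d{dt}\int\Phi(\xi)\,p=-\int\Phi''(\xi)\Big(\tfrac12|a|^2\xi'^2+a_1\xi\xi'\Big)p\le\frac12\int\Phi''(\xi)\,\xi^2p\le6\int(1-\xi)_+^2\,p .$$
Since $\xi=1$ at time $0$, integrating twice in time yields
$$\iint(1-\xi)_+^4\,p\le49K\mathcal E. \tag{A.13}$$

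**Step 5: conclusion.** We bound $\iint(a_1-1)\Delta$ on each set, using (A.12).

- On $S_0$, the Cauchy–Schwarz inequality gives at most $2\mathcal B\sqrt{\mathcal E}$.
- On $S_1$, we have $|a_1-1|\le3|a|$, which gives at most $6\mathcal B\sqrt{\mathcal E}$.
- On $S_2$, we have $(a_1-1)\Delta\le|a-\mathbf e|(1-\xi)_+p$. Hölder's inequality and (A.13) give at most $\mathcal E^{1/2}(4\mathcal E)^{1/4}(49K\mathcal E)^{1/4}$.

By (A.11),
$$\iint(a_1-1)\Delta\le\Big(\frac8{99}+(196K)^{1/4}\Big)\mathcal E\le0.46\,\mathcal E .$$
So (A.9) is nonpositive, which contradicts Step 1. ∎
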